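# Criticality of the Unnormalized Kernel Laplacian of Large Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines the microscopic bulk spectrum of the unnormalized Laplacian $D-K$ of a kernel matrix built on $n$ vectors from a Gaussian mixture in dimension $p\ge n^\delta$. The classes obey growth conditions close to those of Couillet and Benaych-Georges, and the kernel function is $C^2$ with nonzero slope at the typical distance. We show that this matrix lies, without any tuning, at the critical point of the Rosenzweig–Porter localization transition. Near each fixed bulk energy, its rescaled eigenvalues and its eigenvectors converge jointly to those of an explicit random operator, which depends neither on the kernel function, nor on the class means, nor on $p/n$. The limiting eigenvalues repel one another, yet fluctuate like a Poisson process on large scales. The eigenvectors are localized, with power-law tails and an exactly Lorentzian mean profile on each class. For equal covariances, the half-width of this profile at the center of the spectrum is $1+1/\pi$ eigenvalue spacings.**

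## I. Introduction

Given data $x_1,\ldots,x_n\in\mathbb R^p$, spectral clustering starts from the kernel matrix $K_{ij}=f(\|x_i-x_j\|^2/p)$ and the diagonal matrix $D$ of its row sums, the degrees. For Gaussian mixtures with $p$ proportional to $n$, Couillet and Benaych-Georges [1], [2], building on [3], showed that $D^{-\frac12}KD^{-\frac12}$ behaves as a spiked sample covariance matrix. The other classical choice is $\Delta\triangleq D-K$, which [2] sets aside as less stable in simulations. For fixed $p$, its eigenvectors with eigenvalues in the range of the degrees were observed in [4] to resemble Dirac masses. We ask what the eigenvalues and eigenvectors of $\Delta$ look like in large dimension.

The question is prompted by a coincidence between two results of [1]. By their Proposition 1, the $n$ degrees spread over a range of order $n/\sqrt p$, so consecutive degrees are about $1/\sqrt p$ apart. By their Theorem 1, the off-diagonal entries of $K$ carry a noise of order $1/\sqrt p$ as well. A random diagonal matrix plus an independent Gaussian matrix is the Rosenzweig–Porter model [5], [6], and the equality of these two scales is its critical point.

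Much is known about that model on either side of this point. When the noise exceeds the spacing by a power of $n$, the local statistics are those of the Gaussian orthogonal ensemble (GOE) [7], and the eigenvectors spread over many sites with a Lorentzian profile [8], [9]. When it is smaller by a power of $n$, the statistics are Poisson [10]. Eigenvector bounds covering the different phases are given in [11], and a version with Wishart noise is studied in [12]. At the critical point, the two-point function of the complex model was computed in [13]. As for graph Laplacians, Erdős–Rényi graphs have GOE bulk statistics [14], whereas heterogeneous degrees have been seen to localize eigenvectors [15]. We know of no earlier result on the microscopic spectrum of $\Delta$ in large dimension, and of no operator limit for the critical model.

The existing tools do not apply directly to $\Delta$. An approximation with error $o(1)$ in operator norm says nothing at scale $1/\sqrt p$. Besides, the diagonal of $\Delta$ is a function of its off-diagonal entries, and resampling a single data point moves every degree by about one spacing. Under the assumptions of Section II, we obtain the following:

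- near each fixed bulk energy, the rescaled $\Delta$ converges in the norm resolvent sense to a random operator made of a Poisson diagonal, an infinite Gaussian matrix and a rank-one term;
- the limiting eigenvalue process is neither Poisson nor GOE;
- a typical eigenvector has almost all its mass on a bounded number of data points, but does not converge to a Dirac mass, and its mean profile has a closed form.

*Notations:* We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $1_n$ (or $1$) for the all-ones vector, and $\mathcal D(v)$ for the diagonal matrix with diagonal $v$. Finite matrices are padded with zeros when viewed as operators on $\ell^2$, and a resolvent defined on $1^\perp$ is taken to vanish on $1$. An event is *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$. Constants $c,C$ may change from line to line.

## II. Model and Theoretical Results

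The data are $x_i=\mu_{a_i}+w_i$, where $a_i\in\{1,\ldots,k\}$ is a deterministic class label and the $w_i\sim\mathcal N(0,C_{a_i})$ are independent. Class $a$ has $n_a$ elements. Following [1], set $\mu_a^\circ\triangleq\mu_a-\sum_b\frac{n_b}n\mu_b$, $C^\circ\triangleq\sum_b\frac{n_b}nC_b$, $C_a^\circ\triangleq C_a-C^\circ$ and $\tau_p\triangleq\frac2p\operatorname{tr}C^\circ$.

*Assumption 1 (Growth rate):* The numbers $k$ and $\delta\in(0,1]$ are fixed. As $n\to\infty$, we have $p\ge n^\delta$, $n_a/n\to c_a>0$, and

1) $\|\mu_a^\circ\|^2=O(\sqrt{p/n^\delta})$ and $\|C_a\|=O(1)$;
2) $\tau_p\to\tau>0$, $\ \frac1{\sqrt p}\operatorname{tr}C_a^\circ\to t_a\in\mathbb R$, and $\frac1p\operatorname{tr}C_aC_b\to S_{ab}>0$.

Up to passing to subsequences, this contains the regime of [1] as long as the $S_{ab}$ are positive. They are positive, for instance, when the eigenvalues of the $C_a$ stay away from zero.

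*Assumption 2 (Kernel function):* $f$ is $C^2$ in a neighborhood of $\tau$, and $f'(\tau)\ne0$.

Since $\Delta1_n=0$, we restrict $\Delta$ to $1_n^\perp$. We standardize it and the degrees as

$$H\triangleq\frac{\sqrt p}{f'(\tau_p)}\big(\Delta-nf(\tau_p)I_n\big)\Big|_{1_n^\perp},\qquad d_i\triangleq\frac{\sqrt p}{(n-2)f'(\tau_p)}\sum_{j\ne i}\big(K_{ij}-f(\tau_p)\big).$$

We fix an energy $E\in\mathbb R$ and study $H-nE$. The position of the $i$-th degree on this scale is $v_i\triangleq n(d_i-E)$.

The limit involves the density $\nu_a$ of $\mathcal N(t_a,2S_{aa})$ through

$$m_a\triangleq\lim_{y\downarrow0}\int\frac{c_a\nu_a(x)\,dx}{x-E-\mathrm iy}=\eta_a+\mathrm i\pi\rho_a,\qquad m\triangleq\sum_am_a=\eta+\mathrm i\pi\rho,$$

$$s_a\triangleq4\sum_bS_{ab}\eta_b,\qquad\sigma_a\triangleq4\sum_bS_{ab}m_b-\frac1m .$$

Here $\eta_a$ is real, $\rho_a=c_a\nu_a(E)>0$, and $\Im\sigma_a>0$.

The *Poisson configuration* is defined as follows. Let $(v_j,a_j)_{j\ge1}$ be a Poisson process on $\mathbb R\times\{1,\ldots,k\}$ with intensity $\rho_a\,dv$, numbered by increasing $|v_j|$. Given this process, let $A_{ij}=A_{ji}\sim\mathcal N(0,4S_{a_ia_j})$ be independent for $i<j$, and let $A_{jj}=0$. For $M\ge1$, form the finite matrix

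$$\mathcal H_E^M\triangleq\Big\{(v_j-s_{a_j})\boldsymbol\delta_{ij}+A_{ij}+\frac1\eta\Big\}_{|v_i|,|v_j|\le M}.$$

If $\eta=0$, the term $1/\eta$ is dropped and the matrix is compressed to $1^\perp$.

*Theorem 1 (Random operator equivalent):* Let Assumptions 1 and 2 hold and fix $E$. There is a random self-adjoint operator $\mathcal H_E$ on $\ell^2(\{1,2,\ldots\})$, with compact resolvent, such that for each $z\notin\mathbb R$,

$$\big\|(\mathcal H_E^M-z)^{-1}-(\mathcal H_E-z)^{-1}\big\|\to0$$

in probability as $M\to\infty$. Moreover, if the data are numbered by increasing $|v_i|$, then as $n\to\infty$,

$$(H-nE-z)^{-1}\xrightarrow{\mathcal D}(\mathcal H_E-z)^{-1}$$

for the operator norm, jointly with the convergence of each $(v_j,a_j)$ to its Poisson counterpart.

The truncation is needed because the columns of $A$ are not square summable. Norm resolvent convergence implies that the eigenvalues of $H-nE$ in bounded windows converge in distribution to those of $\mathcal H_E$. These are simple by the next result, so the associated eigenvectors also converge in $\ell^2$, up to sign.

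*Theorem 2 (Eigenvalues):* Let $N(\mathcal I)$ be the number of eigenvalues of $\mathcal H_E$ in a bounded interval $\mathcal I$. Then $\mathrm E[N(\mathcal I)]=\rho|\mathcal I|$ and, for a constant $C$ independent of $\mathcal I$,

$$\mathrm E\big[N(\mathcal I)(N(\mathcal I)-1)\big]\le C|\mathcal I|^{5/2}\log\frac1{|\mathcal I|}\qquad\text{if }|\mathcal I|\le\tfrac12,\tag{1}$$

$$\mathrm E\,\big|N(\mathcal I)-\#\{j:v_j\in\mathcal I\}\big|\le C\log(2+|\mathcal I|).\tag{2}$$

In particular, the spectrum is almost surely simple, and $(N(\mathcal I)-\rho|\mathcal I|)/\sqrt{\rho|\mathcal I|}\xrightarrow{\mathcal D}\mathcal N(0,1)$ as $|\mathcal I|\to\infty$.

For a Poisson process the left side of (1) would be $\rho^2|\mathcal I|^2$. For the GOE limit, $N(\mathcal I)$ would fluctuate only at order $\sqrt{\log|\mathcal I|}$. Both are therefore excluded.

Denote by $\phi_\lambda$ the real unit eigenvector of $\mathcal H_E$ for the eigenvalue $\lambda$.

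*Theorem 3 (Eigenvectors):* For each class $a$ and each measurable $h\ge0$,

$$\mathrm E\sum_\lambda\sum_{j:\,a_j=a}\phi_\lambda(j)^2\,h(\lambda,v_j)=\rho_a\iint h(\lambda,v)\,\frac{\Im\sigma_a}{\pi|v-\lambda-\sigma_a|^2}\,d\lambda\,dv.\tag{3}$$

Moreover, almost surely, for every eigenvalue $\lambda$, the limit

$$\lim_{M\to\infty}M\sum_{|v_j|>M}\phi_\lambda(j)^2\tag{4}$$

exists and lies in $(0,\infty)$.

An eigenvector is thus carried by the few data points whose degrees are closest to its eigenvalue, and the mass beyond the $r$ closest ones decays like $1/r$. Averaging over $E$ gives a statement on $\Delta$ that involves no rescaling.

*Corollary 1 (Typical eigenvector):* Let Assumptions 1 and 2 hold, and draw $\phi$ uniformly from an orthonormal eigenbasis of $\Delta$ on $1_n^\perp$. The decreasing rearrangement of $(\phi(i)^2)_i$ converges in distribution, in $\ell^1$, to a random probability vector with infinitely many nonzero entries.

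## III. Special Cases

Suppose first that all classes share one covariance, so that $t_a=0$ and $S_{ab}=S$. With $x=E/(2\sqrt S)$ and $\operatorname{erfi}x=\frac2{\sqrt\pi}\int_0^xe^{u^2}du$, we have

$$\rho=\frac{e^{-x^2}}{2\sqrt{\pi S}},\qquad\eta=-\pi\rho\operatorname{erfi}x .$$

In units of the mean spacing $1/\rho$, and up to a shift, $\mathcal H_E$ is then the limit of the truncations of

$$\mathcal D(\text{unit rate Poisson process})+\frac{e^{-x^2}}{\sqrt\pi}\,\mathcal G-\frac{11^{\mathsf T}}{\pi\operatorname{erfi}x},$$

where $\mathcal G$ is symmetric with standard Gaussian off-diagonal entries. No parameter of the model remains. The reason is that $\operatorname{Var}(2w_i^{\mathsf T}w_j)=2\operatorname{Var}\|w_i\|^2$ for every covariance matrix. In the same units, the half-width of the profile (3) is

$$\rho\,\Im\sigma_a=e^{-2x^2}+\frac1{\pi(1+\operatorname{erfi}^2x)},\tag{5}$$

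which equals $1+1/\pi$ at $x=0$. The first term is due to the Gaussian noise. The second is due to the constraint $\phi\perp1_n$, which acts as a point scatterer of the kind studied in [16] and is absent from the Rosenzweig–Porter model.

Suppose next that there are two classes of equal size, with $t_1=t_2=0$, $S_{11}=S_{22}=S$ and $S_{12}=rS$. The density $\rho$ is the same as above, but the first term of (5) is multiplied by $(1+r)/2$. A difference in shape between the covariances is thus invisible in the eigenvalue density, while it narrows the eigenvectors.

## IV. Proofs

We first compare the joint law of finitely many entries with that of an independent model. We then write the resolvent as a continuous function of four compact operators, whose tails are controlled by moments involving at most four data points. Finally, we compute with a Cauchy model that has the same limit.

### A. Comparison with an independent model

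Write $w_i=C_{a_i}^{1/2}\omega_i$ with $\omega_i$ standard Gaussian, and $\omega_i=\sqrt p\,r_iu_i$ with $\|u_i\|=1$ and $r_i=(1+y_i/\sqrt p)^{1/2}$. All the $u_i$ and $y_i$ are independent. Define

$$\zeta_i=\sqrt p\,\big(u_i^{\mathsf T}C_{a_i}u_i-\tfrac{\tau_p}2\big),\qquad\xi_i=\zeta_i+\tfrac{\tau_p}2y_i,$$

and define three matrices with zero diagonal by

$$A_{ij}=2\sqrt p\,u_i^{\mathsf T}C_{a_i}^{1/2}C_{a_j}^{1/2}u_j,\qquad\kappa_{ij}=\sqrt p\,\frac{K_{ij}-f(\tau_p)}{f'(\tau_p)},\qquad\mathcal E_{ij}=d_i+d_j-\kappa_{ij}-A_{ij}.$$

On $1^\perp$, $H$ acts as $(n-2)\mathcal D(d)-\kappa$. Adding $d1^{\mathsf T}+1d^{\mathsf T}$ does not change a compression to $1^\perp$. Hence

$$H-nE\ \text{ is the compression to }1^\perp\text{ of }\ \mathcal D(v)+A+\mathcal E.\tag{6}$$

In an *independent model*, the $d_i$ have densities $\nu_{a_i}^{(n)}$, the $A_{ij}$ for $i<j$ are $\mathcal N(0,\frac4p\operatorname{tr}C_{a_i}C_{a_j})$, all these variables are independent, and $\mathcal E=0$. We still set $v_i=n(d_i-E)$ and define $H$ by (6). Two choices will be used.

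- In the *Gaussian model*, with expectation $\mathrm E_*$, $\nu_a^{(n)}$ is normal with mean $\frac1{\sqrt p}\operatorname{tr}C_a^\circ$ and variance $\frac2p\operatorname{tr}C_a^2-2(\frac1p\operatorname{tr}C_a)^2+\frac12\tau_p^2$. These tend to $t_a$ and $2S_{aa}$.
- In the *Cauchy model*, $d_i-E$ is Cauchy with center $\Re q_{a_i}$ and scale $-\Im q_{a_i}$, where $q_a=c_a/m_a$. Substituting these densities for $\nu_a$ leaves each $m_a$ unchanged.

Put $\varepsilon_n=n^{-\delta/2}\log^2n$.

*Lemma 1:* In the kernel model, the bounds $\max|\mathcal E_{ij}|\le C\varepsilon_n$ and $\max|v_i|\le n\log^2n$ hold on an overwhelming event. Further, let $\mathcal J$ be a set of data indices of fixed size, and let $g$ be a fixed $C^2$ function of $A_{\mathcal J}=(A_{ij})_{i,j\in\mathcal J}$ whose derivatives of order at most two grow polynomially. For every $q$, uniformly over $\mathcal J$ and bounded integrable $h$,

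$$\big|(\mathrm E-\mathrm E_*)[h(v_{\mathcal J})g(A_{\mathcal J})]\big|\le C\varepsilon_nn^{-|\mathcal J|}\int|h|+Cn^{-q}\sup|h|.\tag{7}$$

*Proof:* Let $\Omega_{\mathcal J}$ be the event on which, for all $i,j,a$ and all $l\notin\mathcal J$,

$$|\zeta_i|,\ |A_{ij}|,\ |y_l|\le\log n,\qquad\sqrt p\,|u_i^{\mathsf T}C_{a_i}^{1/2}\mu_a^\circ|\le\|\mu_a^\circ\|\log n,$$

$$\Big|\sum_{l\notin\mathcal J}\xi_l\Big|,\ \Big|\sum_jA_{ij}\Big|\le\sqrt n\log^2n.$$

This event does not involve $y_{\mathcal J}$. It is overwhelming by the standard tail bounds for Gaussian linear and quadratic forms and by Bernstein's inequality. For the two sums, we use that $\sum_{l=1}^n\mathrm E\xi_l=0$, and that the $A_{ij}$ are independent and centered given $u_i$.

We have the identity

$$\frac{\|x_i-x_j\|^2-p\tau_p}{\sqrt p}=\xi_i+\xi_j-r_ir_jA_{ij}+\frac{y_i\zeta_i+y_j\zeta_j+2(\mu_{a_i}-\mu_{a_j})^{\mathsf T}(w_i-w_j)+\|\mu_{a_i}-\mu_{a_j}\|^2}{\sqrt p}.$$

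On $\Omega_{\mathcal J}$, and for $y_{\mathcal J}$ in the cube $\max_{i\in\mathcal J}|y_i|\le\log n$, Taylor's formula therefore gives $\kappa_{ij}=\xi_i+\xi_j-A_{ij}+O(\varepsilon_n)$ and $\partial\kappa_{ij}/\partial y_i=\tau_p/2+O(\varepsilon_n)$. Summing over $j$,

$$d_i=\zeta_i+\tfrac{\tau_p}2y_i+O(\varepsilon_n),\qquad\frac{\partial d_i}{\partial y_j}=\tfrac{\tau_p}2\boldsymbol\delta_{ij}+O(\varepsilon_n).\tag{8}$$

Taking $\mathcal J=\emptyset$ proves the first claim.

Now condition on all variables except $y_{\mathcal J}$, on $\Omega_{\mathcal J}$. By (8), the map $y_{\mathcal J}\mapsto d_{\mathcal J}$ is injective on the cube. Its image contains every $x$ with $\max|x_i-\zeta_i|\le\frac{\tau_p}4\log n$, because $y\mapsto y-\frac2{\tau_p}(d_{\mathcal J}(y)-x)$ is then a contraction of the cube. The density of $y_i$ is uniformly within $O(p^{-1/2})$ of that of $\mathcal N(0,2)$.

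By change of variables, the law of $d_{\mathcal J}$, restricted to $y_{\mathcal J}$ in the cube, has density

$$\prod_{i\in\mathcal J}\nu_*(x_i-\zeta_i)+O(\varepsilon_n),$$

where $\nu_*$ is the density of $\mathcal N(0,\tau_p^2/2)$. This holds for all $x$, since outside the image the product is itself $O(\varepsilon_n)$. To obtain (7), it remains to prove that, uniformly in $x$,

$$\mathrm E\Big[g(A_{\mathcal J})\prod_{i\in\mathcal J}\nu_*(x_i-\zeta_i)\Big]=\mathrm E_*[g(A_{\mathcal J})]\prod_{i\in\mathcal J}\nu_{a_i}^{(n)}(x_i)+O(p^{-1/2}).\tag{9}$$

Replace $\zeta_i-\mathrm E\zeta_i$ by $r_i^2(\zeta_i-\mathrm E\zeta_i)$ and $A_{ij}$ by $r_ir_jA_{ij}$, at a cost $O(p^{-1/2})$. The new variables are quadratic forms $F_\alpha=\omega^{\mathsf T}\Gamma_\alpha\omega$ in $\omega=(\omega_i)_{i\in\mathcal J}$, where $\Gamma_\alpha$ is symmetric, traceless and of norm $O(p^{-1/2})$. They are uncorrelated, with respective variances $\frac2p\operatorname{tr}C_{a_i}^2-2(\frac1p\operatorname{tr}C_{a_i})^2$ and $\frac4p\operatorname{tr}C_{a_i}C_{a_j}$.

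Let $F'$ be an independent centered Gaussian vector with the same covariance. Gaussian integration by parts, as in [17, Ch. 6], gives for the test function $\Phi$ appearing in (9)

$$\frac d{dt}\mathrm E\,\Phi(\sqrt tF+\sqrt{1-t}F')=\sum_{\alpha,\beta}\mathrm E\big[\partial_{\alpha\beta}\Phi\cdot(\omega^{\mathsf T}\Gamma_\alpha\Gamma_\beta\omega-\operatorname{tr}\Gamma_\alpha\Gamma_\beta)\big].$$

The last factor is centered with variance $O(1/p)$, and $\partial_{\alpha\beta}\Phi$ is bounded in $L^2$ uniformly in $x$. This proves (9). ∎

### B. A factorization of the resolvent

From now on the points are numbered by increasing $|v_j|$, ties being broken by the original labels. We add an index $0$, and let $\Pi$ be the projection that removes this coordinate. Consider the bordered matrices

$$\mathcal T=\begin{bmatrix}0&1^{\mathsf T}\\1&\mathcal D(v)+A+\mathcal E\end{bmatrix},\qquad\mathcal T^M=\begin{bmatrix}-\eta&1^{\mathsf T}\\1&\mathcal D(v_j-s_{a_j})+A\end{bmatrix},$$

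where $\mathcal T^M$ keeps only the points with $|v_j|\le M$. The matrix $\mathcal T^M$ is defined in all our models, including the Poisson configuration.

For $z\notin\mathbb R$, and as soon as there is one point, $\mathcal T-z\Pi$ and $\mathcal T^M-z\Pi$ are invertible. By (6), $Q(z)\triangleq\Pi(\mathcal T-z\Pi)^{-1}\Pi$ is the resolvent of $H-nE$. For the Poisson configuration, the same formula applied to $\mathcal T^M$ gives the resolvent of $\mathcal H_E^M$.

Fix $\theta=\frac12-\frac\delta{24}$. Set $\Lambda_0=1$, $\Lambda_j=v_j+\operatorname{sgn}v_j$ (with $\operatorname{sgn}0=1$), $L_j=|\Lambda_j|$ and $\Lambda=\mathcal D(\Lambda_j)$. Put $A_{j0}=1$, and let $B$ be the strictly lower triangular matrix with $B_{ij}=A_{ij}$ for $i>j\ge0$. We attach to $\mathcal T$ the quadruple $\mathcal Q=(R,\Theta,U,Z)$ given by

$$R=\mathcal D(L_j^{-\theta}),\qquad\Theta=R^{-2}\Lambda^{-1},\qquad U=R^{-1}\Lambda^{-1}BR,$$

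$$Z=R\big(\mathcal T-\Lambda-B-B^{\mathsf T}-B^{\mathsf T}\Lambda^{-1}B\big)R.$$

The quadruple $\mathcal Q^M$ is attached to $\mathcal T^M$ in the same way. Expanding the product shows that

$$R\mathcal TR=(I+U)^{\mathsf T}\Theta^{-1}(I+U)+Z.$$

Factorizations of this form are used to renormalize singular Hamiltonians in [18]. Writing $X=(I+U)^{-1}\Theta(I+U^{\mathsf T})^{-1}$ and $Z_z=Z-zR^2\Pi$, we get

$$Q(z)=\Pi R\,(I+XZ_z)^{-1}XR\,\Pi.\tag{10}$$

This formula remains valid after padding the quadruple with zeros.

*Lemma 2:* Suppose that a sequence of such quadruples converges in operator norm to $(R,\Theta,U,Z)$. Suppose also that $R,\Theta,U$ are given by the above formulas for an infinite configuration with $\sum_jL_j^{-2\theta}=\infty$. Then the resolvents converge in norm, for each $z\notin\mathbb R$, to the operator (10). This operator is the compact resolvent of a self-adjoint operator $\mathcal H$, and every $\phi$ in the domain of $\mathcal H$ can be written as

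$$\phi=\Pi R\psi,\qquad(I+U)\psi=\Theta\chi,\qquad\psi,\chi\in\ell^2.\tag{11}$$

*Proof:* The four limits are compact. As $U$ is strictly lower triangular, $I+U$ is injective, hence invertible by the Fredholm alternative. So $X$ is compact, self-adjoint and injective. Moreover $e_0\notin\operatorname{Ran}X$, since $(I+U)e_0=\Theta\chi$ forces $\chi_j=L_j^{-\theta}$, which is not square summable.

Suppose that $\psi=-XZ_z\psi$. Then $\langle Z_z\psi,\psi\rangle$ is real, so $\Im z\,\|\Pi R\psi\|^2=0$. Hence $\psi\in\mathbb Ce_0\cap\operatorname{Ran}X=\{0\}$. Thus $I+XZ_z$ is invertible, and (10) passes to the limit in norm.

The limit is compact and inherits the resolvent identity and the relation $Q(z)^*=Q(\bar z)$. For $b=\Pi b$ we have $Q(z)b=\Pi R\psi$, where $\psi=X(Rb-Z_z\psi)$ lies in $\operatorname{Ran}X$. This gives (11). If $Q(z)b=0$, then again $\psi\in\mathbb Ce_0\cap\operatorname{Ran}X$, so $\psi=0$ and $b=0$. Therefore $Q(z)$ is injective with dense range, and $\mathcal H=z+Q(z)^{-1}$ is self-adjoint. ∎

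### C. Proof of Theorem 1

*Lemma 3:* In the kernel, Gaussian and Cauchy models, for every $\varepsilon>0$,

$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathrm P(\|\mathcal Q-\mathcal Q^M\|>\varepsilon)=0.$$

For the Poisson configuration, $\mathcal Q^M$ converges in norm, in probability, as $M\to\infty$.

*Proof:* Call $l\ge1$ *far* if $|v_l|>M$. Clearly $\|R-R^M\|\le M^{-\theta}$ and $\|\Theta-\Theta^M\|\le M^{2\theta-1}$. The matrix $U'=U-U^M$ has entries $\pm L_l^{\theta-1}L_i^{-\theta}A_{li}$ for far $l>i$, and zero otherwise. With the convention $s_{a_0}=\eta$, set

$$\Sigma_{ij}=\sum_{l>i\vee j,\ l\text{ far}}\frac{A_{li}A_{lj}}{\Lambda_l}-s_{a_i}\mathbf 1\{i=j,\ i\text{ not far}\}.$$

Then $\|Z-Z^M\|\le M^{-2\theta}+\|R\mathcal ER\|+\|R\Sigma R\|_F$. It thus suffices to control $\operatorname{tr}(U'^{\mathsf T}U')^2$, $\|R\Sigma R\|_F^2$ and $\|R\mathcal ER\|$.

*Independent models.* In their original labeling, the $v_i$ are independent with densities at most $C/n$. The mean of a nonnegative sum over distinct points is therefore at most a constant times the corresponding Lebesgue integral.

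Given $v$, the product $U'_{li}U'_{lj}U'_{l'i}U'_{l'j}$ is centered unless $i=j$ or $l=l'$. Since $\frac14<\theta<\frac12$,

$$\mathrm E\operatorname{tr}(U'^{\mathsf T}U')^2\le C\,\mathrm E\sum_iL_i^{-4\theta}\Big(\sum_{l>i,\ l\text{ far}}L_l^{2\theta-2}\Big)^2+C\,\mathrm E\sum_{l\text{ far}}L_l^{4\theta-4}\Big(\sum_{i<l}L_i^{-2\theta}\Big)^2\le CM^{4\theta-2}+\frac CM.\tag{12}$$

Next, the mean of $\sum\Lambda_l^{-1}$ over the points of class $b$ with $|v_l|>x$ is

$$\eta_b^{(n)}(x)=\frac{n_b}n\int_x^\infty\frac{\nu_b^{(n)}(E+v/n)-\nu_b^{(n)}(E-v/n)}{1+v}\,dv.$$

The densities are uniformly Lipschitz, and converge pointwise and in $L^1$. Splitting the integral at $v=n$ shows that $\eta_b^{(n)}(x)$ is bounded uniformly in $(n,x)$, and that it tends to $\eta_b$ for fixed $x$.

Given the positions of the points $i$ and $j$, the terms of the sum in $\Sigma_{ij}$ are independent in the original labeling. Their total variance is at most $C/(L_i\vee L_j\vee M)$, and they are centered if $i\ne j$. If $i=j$, their total mean is

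$$\sum_b\tfrac4p\operatorname{tr}(C_{a_i}C_b)\,\eta_b^{(n)}(|v_i|\vee M)+O(1/n),$$

or $\sum_b\eta_b^{(n)}(M)$ when $i=0$. This mean is bounded, and tends to $s_{a_i}$ when $i$ is not far. Consequently

$$\limsup_n\mathrm E\|R\Sigma R\|_F^2\le C\int_1^\infty\!\!\int_1^\infty\frac{(xy)^{-2\theta}}{x\vee y\vee M}\,dx\,dy+C\int_M^\infty x^{-4\theta}dx\le CM^{1-4\theta}.\tag{13}$$

*Kernel model.* Expand $\operatorname{tr}(U'^{\mathsf T}U')^2$ and $\|R\Sigma R\|_F^2$ in the original labeling. Each term has the form $h(v_{\mathcal J})g(A_{\mathcal J})$, where $|\mathcal J|\le4$, $g$ is a monomial, and $h$ includes the order constraints. Insert in $h$ the cutoff $\max_{i\in\mathcal J}|v_i|\le n\log^2n$. This changes nothing on an overwhelming event, and it changes the expectations of the two sums under $\mathrm E_*$ by $o(1)$.

We have $|h|\le CL_i^{-2\theta}L_j^{-2\theta}L_l^{-1}L_{l'}^{-1}$, where some indices may coincide or be absent. Hence $\int|h|\le Cn^{2-4\theta}\log^4n=Cn^{\delta/6}\log^4n$. There are $O(n^r)$ terms with $|\mathcal J|=r$. By (7), the expectations of the two sums with cutoff differ from those of the Gaussian model by $O(\varepsilon_nn^{\delta/6}\log^4n)=o(1)$. So (12) and (13) carry over.

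Finally, $\|R\mathcal ER\|\le C\varepsilon_n\sum_iL_i^{-2\theta}$ on an overwhelming event. With the cutoff, this sum has mean $O(n^{\delta/12}\log^2n)$ by (7). Thus $\|R\mathcal ER\|\to0$ in probability.

*Poisson configuration.* Apply (12) and (13) to $\mathcal Q^{M'}-\mathcal Q^M$ for $M'>M$, using the Mecke formula. The sums over $M<|v_l|\le M'$ in $\Sigma$ are now centered by symmetry. The terms $s_{a_i}$ cancel unless $i$ is far, and those that remain contribute $O(M^{-2\theta})$ in norm. The bounds are uniform in $M'$, so $\mathcal Q^M$ is Cauchy in probability. ∎

We can now prove Theorem 1. Let $\mathcal Q^\infty$ be the limit for the Poisson configuration. Almost surely $|v_j|\sim j/(2\rho)$, so $\sum_jL_j^{-2\theta}=\infty$. Lemma 2, applied along almost surely convergent subsequences, defines $\mathcal H_E$ and gives the first assertion.

For fixed $M$, consider the points with $|v_i|\le M$, together with their classes and the entries $A_{ij}$ between them. All factorial moment measures of this finite configuration converge weakly to those of the Poisson one. This is immediate in the independent models, and follows from (7) in the kernel model. The limiting measures have total masses $(2\rho M)^r$, so inclusion–exclusion yields convergence in distribution. Hence $\mathcal Q^M$, which is an almost everywhere continuous function of the configuration, converges in distribution.

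By Lemma 3 and the approximation theorem [19, Th. 3.2], $\mathcal Q\xrightarrow{\mathcal D}\mathcal Q^\infty$, jointly with the $(v_j,a_j)$. The space of compact operators is separable, so Skorokhod's representation and Lemma 2 give the second assertion. ∎

The same proof shows that **the Cauchy model also converges to $\mathcal H_E$**.

### D. Proof of Theorem 3

We work in the Cauchy model and use Lloyd's averaging [20]; see also [21]. Fix a point $i$ of class $a$ and $z$ with $\Im z>0$. Let $\alpha=(A_{il})_{l\ne i}$ and $G=(\mathcal D(v)+A-z)^{-1}$, both on the other $n-1$ data points. Schur's formula for $\mathcal T-z\Pi$ reads

$$Q_{ii}(z)=\frac1{v_i-z-F(z)},\qquad F(z)=\alpha^{\mathsf T}G\alpha-\frac{(1-1^{\mathsf T}G\alpha)^2}{1^{\mathsf T}G1}.\tag{14}$$

Here $F$ is the quadratic form, at the real vector $(1,\alpha)$, of the inverse of $\mathcal T-z\Pi$ with point $i$ removed. As a function of each $v_l$, $l\ne i$, it is holomorphic near the closed lower half-plane, where $\Im F\ge0$. So $|Q_{ii}|\le1/\Im z$ there. By Poisson's formula, averaging $Q_{ii}$ over these $v_l$ amounts to setting $v_l=nq_{a_l}$.

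Let $G_*$ and $F_*$ be the values after this substitution. We have $\|G_*\|\le C/n$, while $\|A\|=O(\sqrt n)$ in every $L^q$. Hence $\|nG_*-\mathcal D(1/q_{a_l})\|\to0$ and, in probability,

$$1^{\mathsf T}G_*1\to m,\qquad\alpha^{\mathsf T}G_*\alpha\to4\sum_bS_{ab}m_b,\qquad1^{\mathsf T}G_*\alpha\to0.$$

Thus $F_*\to\sigma_a$. We also have

$$|1^{\mathsf T}G_*1|\ge cn\|G_*1\|^2\ge\frac{cn^2}{(Cn+\|A\|+|z|)^2},$$

which gives, with $C$ independent of $z$,

$$\limsup_n\mathrm E|F_*(z)|\le C.\tag{15}$$

For $h$ continuous with compact support, $\sum_{a_j=a}h(v_j)Q_{jj}(z)$ is bounded in $L^2$. We may therefore pass to the limit in its mean:

$$\mathrm E\sum_{j:\,a_j=a}h(v_j)\big[(\mathcal H_E-z)^{-1}\big]_{jj}=\rho_a\int\frac{h(v)\,dv}{v-\sigma_a-z}.$$

Stieltjes inversion gives (3), for any choice of orthonormal eigenbasis.

To prove (4), let $\Pi_M$ be the projection on the far points of the Poisson configuration, and write an eigenvector as in (11). Then

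$$\Pi_M\phi=-\Pi_MRU\psi+\Pi_MR\Theta\chi,\qquad\|\Pi_MR\Theta\|\le M^{\theta-1}=o(M^{-1/2}).$$

The matrix $\Gamma^M=M(RU)^{\mathsf T}\Pi_MRU$ has entries

$$\Gamma^M_{ij}=(L_iL_j)^{-\theta}\cdot M\sum_{l>i\vee j,\ l\text{ far}}\frac{A_{li}A_{lj}}{L_l^2}.$$

Given the points $i$ and $j$, the second factor has variance at most $C/(L_i\vee L_j\vee M)$, and is centered if $i\ne j$. If $i=j$, its mean is $\beta_iM/(1+|v_i|\vee M)$, where $\beta_i=8\sum_bS_{a_ib}\rho_b$ for $i\ge1$, and $\beta_0=2\rho$, $v_0=0$. The integrals in (13) then give

$$\mathrm E\|\Gamma^M-R^2\mathcal D(\beta)\|_F^2\le CM^{1-4\theta}\le CM^{-5/6}.$$

By the Borel–Cantelli lemma, $\Gamma^M\to R^2\mathcal D(\beta)$ almost surely along the perfect squares. Along this sequence, and for all eigenvectors at once,

$$M\|\Pi_M\phi\|^2\to\beta_0\psi_0^2+\sum_{i\ge1}\beta_i\phi(i)^2\in(0,\infty).$$

Since $\|\Pi_M\phi\|$ is monotone in $M$, the full limit exists. ∎

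### E. Proofs of Theorem 2 and Corollary 1

The array $\phi_\lambda(j)^2$ is doubly stochastic. So (3) gives $\mathrm E[N(\mathcal I)]=\rho|\mathcal I|$, and

$$N(\mathcal I)-\#\{j:v_j\in\mathcal I\}=\sum_{\lambda,j}\phi_\lambda(j)^2\big(\mathbf 1_{\mathcal I}(\lambda)-\mathbf 1_{\mathcal I}(v_j)\big).$$

By (3), the mean absolute value of this sum is at most $C\int\frac{|u|\wedge|\mathcal I|}{1+u^2}du$. This proves (2). The central limit theorem follows from that for Poisson counts.

For (1), we refine Minami's argument [22] by averaging over an off-diagonal entry as well. Work in the Cauchy model, with $\mathcal I=(x-\varepsilon,x+\varepsilon)$ and $z=x+\mathrm i\varepsilon$. Let $N$ count the eigenvalues of $H-nE$ in $\mathcal I$. The nonnegative matrix $\Im Q(z)$ has at least $N$ eigenvalues above $1/(2\varepsilon)$, so

$$\binom N2\le4\varepsilon^2\sum_{i<j}\det\Im Q_{\{i,j\}}(z),\tag{16}$$

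where $Q_{\{i,j\}}$ is a $2\times2$ principal submatrix. By Schur's formula,

$$Q_{\{i,j\}}=\left(\begin{bmatrix}v_i&A_{ij}\\A_{ij}&v_j\end{bmatrix}-W\right)^{-1},$$

where $W$ is complex symmetric and independent of $(v_i,v_j,A_{ij})$, and $Y=\Im W$ is positive definite. We have $\det\Im Q_{\{i,j\}}=\det Y\,|\det Q_{\{i,j\}}|^2$.

Put $b=A_{ij}-\Re W_{12}$ and $u=v_i-\Re W_{11}$. Integrating first over $v_j$ and then over $u$,

$$\iint\det\Im Q_{\{i,j\}}\,dv_j\,dv_i=\int\frac{\pi\det Y\,du}{Y_{22}(u^2+Y_{11}^2)-2bY_{12}u+Y_{11}(b^2-Y_{12}^2)}=\pi^2\sqrt{\frac{\det Y}{Y_{11}Y_{22}+b^2}}.$$

This is at most $\pi^2\min(1,\operatorname{tr}Y/|b|)$. The densities of $v_i$ and $v_j$ are at most $C/n$, and that of $A_{ij}$ is bounded because the entries of $S$ are positive. With the concave increasing function $\Psi(y)=y\log(e/y)$ on $[0,1]$, we get

$$\mathrm E\det\Im Q_{\{i,j\}}\le Cn^{-2}\,\Psi\big(\mathrm E[1\wedge\operatorname{tr}Y]\big).\tag{17}$$

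Now $Y_{11}=\varepsilon+\Im F(x+\mathrm i\varepsilon)$, where $F$ is as in (14) with point $j$ deleted. The function $F$ is rational, real on $\mathbb R$, and maps the upper half-plane to its closure. Its poles are eigenvalues of the compression (6) built on the other $n-2$ points.

Integrating (14) over $v_i$ shows that each diagonal entry of the resolvent of such a compression has mean imaginary part at most $C/n$. Hence $F$ has a pole within $\sqrt\varepsilon$ of $x$ with probability at most $C\sqrt\varepsilon$. If it has none, its partial fraction expansion gives

$$\Im F(x+\mathrm i\varepsilon)\le2\sqrt\varepsilon\,\Im F(x+\mathrm i\sqrt\varepsilon).$$

A nonnegative harmonic function dominates the Poisson integral of its boundary values. Applying this in each $v_l$ yields $\mathrm E\,\Im F\le\mathrm E|F_*|$, which is bounded by (15). The same argument applies to $Y_{22}$. Hence $\mathrm E[1\wedge\operatorname{tr}Y]\le C\sqrt\varepsilon$ for large $n$.

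Inserting this bound in (16) and (17), and using Fatou's lemma as $n\to\infty$, proves (1). Covering a bounded set by $O(1/\varepsilon)$ such intervals and letting $\varepsilon\to0$ shows that the spectrum is simple. ∎

For Corollary 1, let $0\le\Phi\le1$ be an $\ell^1$-continuous function of the rearranged squared entries of a unit vector. Summing over the eigenpairs $(\lambda,\phi)$ of $H$,

$$\frac1n\,\mathrm E\sum_{(\lambda,\phi)}\Phi(\phi)=\int_{\mathbb R}\mathrm E\sum_{\lambda-nE\in(0,1)}\Phi(\phi)\,dE.$$

By Theorems 1 and 2 and Fatou's lemma, the lower limit of the right side is at least

$$\int_{\mathbb R}\mathrm E\sum_{\lambda\in\operatorname{spec}(\mathcal H_E)\cap(0,1)}\Phi(\phi_\lambda)\,dE.$$

For $\Phi=1$ this equals $\int\sum_ac_a\nu_a(E)\,dE=1$. Applying the bound to both $\Phi$ and $1-\Phi$ therefore gives convergence. The limit has infinitely many nonzero entries by (4). ∎

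## V. Concluding Remarks

Dividing by the degrees and subtracting them lead to very different matrices in large dimension. In [1], the fluctuations of the norms $\|w_i\|$ enter the normalized Laplacian only through a perturbation of finite rank. In $D-K$ they act as a random potential, whose strength relative to the noise is fixed by the Gaussian law at the critical order.

Our results concern fixed energies $E$, so they do not describe the extreme eigenvectors used by RatioCut. They also leave out bounded dimension and kernels with $f'(\tau)=0$. Finally, the exponent $5/2$ in (1) suffices to prove level repulsion, but we expect the true order to be $|\mathcal I|^3$, as for the GOE, and have not proved it.
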